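# The Limits of PolarGrad: Query Complexity of Polar Gradient Methods under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

PolarGrad moves along the orthogonal polar factor of a matrix gradient, scaled by its nuclear norm. On smooth Polyak–Łojasiewicz (PŁ) functions of $m\times r$ matrices, with $m\ge r$ and Frobenius condition number $\kappa$, it halves the optimality gap in $O(r\kappa)$ steps. We ask how far this can be improved by methods that observe exact polar factors and nuclear norms, but no function values. For $\kappa$ above an absolute constant and $m\ge\max\{r,\kappa\}$, we prove that every deterministic method needs $\Omega(r\kappa)$ queries. This includes Muon and the momentum variants of PolarGrad with exact polar factors. The sharp dependence on the gradient condition number is linear, up to the cap $r$. We then give a randomized method that halves a known bound on the gap with $O(r^{3/4}\kappa)$ queries. Finally, for square matrices with $\kappa$ polynomially related to $r$, we show that the exponent $3/4$ is optimal among randomized methods whose iterates lie in the span of products of the observed polar factors, a class that contains ours. The hard instances are nonconvex.

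## 1 Introduction

Optimizers such as Muon [1] replace a gradient or momentum matrix by its orthogonal polar factor. Lau, Long and Su [2] organize these methods around the polar decomposition $G=UH$ and propose PolarGrad, which steps along $-\operatorname{tr}(H)\,U$. For objectives that are $L$-smooth and $\mu$-PŁ in the Frobenius norm, their Theorem 3.2 gives the two contraction factors
$$1-\frac1{r\kappa}\qquad\text{and}\qquad 1-\frac1{\kappa_G^2\kappa}.\tag{1}$$
Here $r$ is the rank of the gradient, $\kappa_G$ is its condition number, and $\kappa=L/\mu$.

Gradient descent contracts by $1-1/\kappa$ on the same class. The extra factors in (1) could come from the analysis, from the update rule, or from discarding all of $H$ except its trace. A bad example for one update rule cannot separate the last two causes. We therefore treat the pair $(U,\operatorname{tr}H)$ as an oracle and study what can be done with it.

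**Contributions.** We count the queries needed to halve a known bound on the optimality gap, without function values.

1. For large $\kappa$ and $m\ge\max\{r,\kappa\}$, the deterministic complexity is $\Theta(r\kappa)$, so vanilla PolarGrad is optimal up to a constant. The factor $\kappa_G^2$ in (1) can be replaced by $\min\{r,\kappa_G\}$, and by nothing of smaller order (Proposition 3.1 and Theorem 3.2).
2. A randomized method needs only $O(r^{3/4}\kappa)$ queries (Theorem 3.3). It therefore beats every deterministic method by a factor of order $r^{1/4}$ in the regime above.
3. Randomized *span methods*, which include ours, need $r^{3/4-o(1)}\kappa$ queries on square matrices when $\kappa$ is polynomially related to $r$ (Theorem 3.4).

**Notation.** Matrices are real and $m\times r$ with $m\ge r\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\mathrm S}$ for the spectral norm. In a polar decomposition $G=UH$ we have $U^\top U=I_r$ and $H=(G^\top G)^{1/2}$. We set $\kappa_G=\sigma_1(G)/\sigma_r(G)$, which is infinite if $G$ is rank deficient. The letters $c$ and $C$ denote positive constants that may change between occurrences.

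## 2 Related Work

### 2.1 Worst-Case Analyses of Orthogonalized Updates

Shulgin et al. [3] show that a rank factor is attained by polar descent with exact line search on nearly rank-deficient quadratics. Gonon et al. [4] study the limits of fixed-step Muon on quadratics. The lower bounds of Tao et al. [5] and Hübler et al. [6] concern stochastic gradients, whereas our gradients are exact.

Zhang and Lin [7] prove a dimension-dependent stationarity lower bound for NorMuon under deterministic adaptive step sizes. Their instance has the same gradient at every iterate, as does the instance in our Theorem 3.2. Their iterates lie on a line. We allow arbitrary query points and require a global PŁ inequality.

### 2.2 Related Lower Bounds and Algorithms

With full gradients, gradient descent is optimal on smooth PŁ functions [8]. Chewi, Bubeck and Salim [9] separate deterministic from randomized gradient-only methods for finding stationary points in one dimension. Both of our lower bounds borrow their idea of hiding changes of the objective in places that the method does not query.

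Our randomized lower bound also uses a robust zero-chain in the sense of Carmon et al. [10], compressed into few dimensions. Low-dimensional hardness of finding stationary points is studied in [11, 12]. We need a version with bounded derivatives, and prove it directly.

Our algorithm combines three familiar ideas: the extragradient correction [13], evaluation at a random point of a segment [14, 15, 16], and the Rprop rule of damping coordinates whose signs flip [17].

## 3 Query Complexity of Polar Gradient Methods

### 3.1 The Polar Oracle

We use the function class of [2, Assumption 3.1], together with a bound on the initial gap.

**Definition 3.1 (Function class).** The class $\mathcal F(L,\mu,\Delta)$, where $\kappa=L/\mu\ge1$, consists of the functions $f:\mathbb R^{m\times r}\to\mathbb R$ that have an $L$-Lipschitz gradient, attain their minimum $f^\star$, and satisfy
$$f(0)-f^\star\le\Delta,\qquad \|\nabla f(X)\|^2\ge2\mu\,(f(X)-f^\star)\quad\text{for all }X.$$

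**Definition 3.2 (Polar method).** Given $X$, the *polar oracle* returns $(U,\operatorname{tr}H)$, where $\nabla f(X)=UH$. A *polar method* knows $L,\mu,\Delta$. It chooses each query and its output as a measurable function of the previous answers and, if it is randomized, of a random seed.

The goal is to output a point with gap at most $\Delta/2$.

The factor $U$ is not unique when the gradient is rank deficient. This matters only in Theorem 3.4. There we use the convention that the polar factor of a diagonal matrix is the diagonal matrix of its signs, with $\operatorname{sgn}0=1$.

### 3.2 Optimality of PolarGrad among Deterministic Methods

We begin with an elementary sharpening of (1).

**Proposition 3.1 (PolarGrad).** *For $f\in\mathcal F(L,\mu,\Delta)$, the step $X^+=X-\operatorname{tr}(H)U/(Lr)$ satisfies*
$$f(X^+)-f^\star\le\Big(1-\frac1{\min\{r,\kappa_G\}\,\kappa}\Big)(f(X)-f^\star).$$

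**Theorem 3.2 (Deterministic lower bound).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, let $m\ge\max\{r,\kappa\}$, and let $K\in\{2,\dots,r\}$. For every deterministic polar method making at most $cK\kappa$ queries, there is $f\in\mathcal F(L,\mu,\Delta)$ such that $\kappa_G=K+1$ at every query and the output has gap at least $2\Delta/3$.*

*This remains true if the method can obtain, free of charge, the polar factor and all singular values of any linear combination of the gradients at its queries.*

Taking $K=r$ gives the complexity $\Theta(r\kappa)$. Smaller $K$ shows that Proposition 3.1 has the right dependence on $\kappa_G$. The last sentence of the theorem covers momentum-first methods, such as Muon and PolarMuon with exact polar factors. Their learning rates, momenta and weight decay may adapt to everything that has been observed.

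### 3.3 Improving PolarGrad with Randomization

The factor $r$ arises because all $r$ directions of $U$ incur curvature, although a single one may carry most of the gradient. A direction with a large singular value cannot turn quickly, so directions that do turn quickly can be damped at little cost.

The method runs in epochs. Its parameters are a gradient level $g>0$ and an integer $s\ge r^{1/4}$, and its step size is $\tau=g/(64Ls\sqrt r)$. Write $U(X)$ for the polar factor returned at $X$. An epoch starts from a point $X_0$ with $R_0=I_r$. For $i=0,\dots,s-1$, it draws $t_i$ uniformly from $[0,1]$ and sets
$$
\begin{aligned}
P_i&=R_iR_i^\top, & Y_i&=X_i-t_i\tau\,U(X_i)P_i,\\
D_i&=U(Y_i)-U(X_i),\qquad & X_{i+1}&=Y_i-(1-t_i)\tau\,D_iP_i,\\
R_{i+1}&=\big(I_r-\tfrac14D_i^\top D_i\big)R_i.
\end{aligned}\tag{2}
$$
The first epoch starts from $0$, and each later epoch starts where the previous one ended. An epoch uses $2s$ queries. The nuclear norms are not used.

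**Theorem 3.3 (Randomized upper bound).**

*(i) Let $f\in\mathcal F(L,\mu,\Delta)$ and $g^2=\mu\Delta/2$. After $\lceil512\sqrt r\,\kappa\rceil$ epochs, the gap is at most $\Delta/2$ with probability at least $1-2e^{-s\kappa/4}$.*

*(ii) Let $f$ be $L$-smooth with $f(0)-\inf f\le\Delta$, and run $\lceil2048\sqrt r\,L\Delta/g^2\rceil$ epochs. With probability at least $3/4$, the starting point of a uniformly chosen epoch has gradient norm less than $g$.*

With $s=\lceil r^{1/4}\rceil+9$, part (i) succeeds with probability at least $3/4$ using $O(r^{3/4}\kappa)$ queries.

Restarting gives a linear rate. Let $S=\lceil\log_2(\Delta/\varepsilon)\rceil$ and $s=\lceil r^{1/4}+4\kappa^{-1}\log(2S/\varrho)\rceil$, and apply (i) $S$ times, halving $\Delta$ each time. This reaches gap $\varepsilon$ with probability at least $1-\varrho$ in
$$O\big(r^{3/4}\kappa S+\sqrt r\,S\log(2S/\varrho)\big)$$
queries.

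### 3.4 Optimality of the Exponent 3/4 among Span Methods

We use a matrix version of the usual linear-span assumption.

**Definition 3.3 (Span method).** A polar method is a *span method* if each query and the output lie in the linear span of the products $U_{j_1}U_{j_2}^\top U_{j_3}\cdots U_{j_{2k+1}}$, $k\ge0$, of previously returned polar factors. The coefficients may depend arbitrarily on the history and the seed.

PolarGrad, its polar-first momentum variant, and method (2) are span methods, also under random or adaptive schedules.

**Theorem 3.4 (Randomized lower bound).** *For every $\delta\in(0,1)$ there is $r_0$ with the following property. Let $m=r\ge r_0$ and $r^\delta\le\kappa\le r^{1/\delta}$. For every randomized span method making at most $r^{3/4-\delta}\kappa$ queries, there is $f\in\mathcal F(L,\mu,\Delta)$ on which the output has gap at least $2\Delta/3$ with probability at least $3/4$.*

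The instance contains a chain of about $\sqrt r\,\kappa$ links that must be discovered in order. The oracle returns a constant answer except on thin walls, and finding a new wall takes about $r^{1/4}$ queries.

**Remark 3.1 (Stationary points).** Put $\mu=\varepsilon^2/\Delta$. By the PŁ inequality, a point with gap at least $2\Delta/3$ has gradient norm greater than $\varepsilon$. Both lower bounds therefore apply to finding $\varepsilon$-stationary points of smooth functions, with $\kappa=L\Delta/\varepsilon^2$ and under the same restrictions.

## 4 Proofs

The three external results that we use are stated in Appendix A.

### 4.1 Proofs for Section 3.2

**Proof of Proposition 3.1.** Let $\nu=\operatorname{tr}H$. Smoothness gives $f(X^+)\le f(X)-\nu^2/(2Lr)$. We have $\nu\ge\|G\|$. Multiplying $\nu\ge r\sigma_r$ by $\nu\ge\|G\|^2/\sigma_1$ also gives $\nu^2\ge r\|G\|^2/\kappa_G$. The PŁ inequality finishes the proof. ∎

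Both lower bounds use the next lemma. It turns a bounded smooth function into a PŁ function by means of one spare direction.

**Lemma 4.1 (PŁ completion).** *Let $p$ have a $\Lambda$-Lipschitz gradient and satisfy $|p|\le A$, where $\Lambda,A\ge1$. Let $\|E\|=1$, $\langle E,W\rangle=1$ and $\|W\|\le w$. Then there is $f\in\mathcal F\big(Cw^2\Lambda,\,1/(72w^2A),\,6A\big)$ with $f^\star=0$ such that, for every $X\perp E$:*

*(a) $f(X)\ge4A$;*

*(b) if $\langle W,\nabla p(X)\rangle=1$, then $\nabla f(X)=\nabla p(X)$.*

**Proof.** Fix a smooth $b:\mathbb R\to[0,1]$ that is supported in $[-3,3]$, equals $1$ near $0$, and has $|b'|\le1/2$. Let $\Phi\in C^1$ vanish on $(-\infty,-7A]$, with $\Phi''=0$ on $(-3A,3A)$ and $\Phi''=1/(4A)$ on the two remaining intervals. On $[-3A,3A]$ we then have $\Phi(z)=5A+z$. Define
$$f(X)=\Phi(z)+b(z/A)\,p(X-zW),\qquad z=\langle E,X\rangle.$$
Then $f^\star=0$. At $z=0$ we have $f\in[4A,6A]$ and $\nabla f=\nabla p+(1-\langle W,\nabla p\rangle)E$. This gives (a), (b) and the bound on the initial gap.

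Moving along $W$ leaves $X-zW$ fixed, so
$$\langle\nabla f,W\rangle=\Phi'(z)+A^{-1}b'(z/A)\,p(X-zW).$$
For $|z|\le3A$, this is at least $1/2$, while $f\le9A$. For other $z$, it equals $\Phi'$, while $f=\Phi\le8A(\Phi')^2$. Thus $w^2\|\nabla f\|^2\ge f/(36A)$ everywhere.

Finally, $\|\nabla p\|^2\le2\Lambda(p-\inf p)\le4\Lambda A$, and the linear map $X\mapsto X-zW$ has norm at most $2w$. By the product rule, $\nabla f$ is Lipschitz with constant $C(1/A+w\sqrt{\Lambda/A}+w^2\Lambda)\le Cw^2\Lambda$. ∎

The condition number in Lemma 4.1 is $Cw^4\Lambda A$. Whenever this is at most $\kappa$, rescaling the argument and the value puts $f$ in $\mathcal F(L,\mu,\Delta)$, with gap at least $2\Delta/3$ on $E^\perp$. The scale factors depend only on $L,\Delta,w,\Lambda,A$, which we fix before the method runs. We may therefore work with the unscaled function.

**Proof of Theorem 3.2.**

*Step 1: fixing the answers.* Let $q=\lfloor r/K\rfloor$, so that $r\le2qK$. Let $v_1,\dots,v_q\in\mathbb R^r$ be supported on disjoint sets of $K$ coordinates, with independent uniform entries $\pm K^{-1/2}$ on those sets. Put
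$$H=\frac1{\sqrt q}\Big(\sum_{j=1}^qv_jv_j^\top+\frac1KI_r\Big),\qquad G=\begin{pmatrix}H\\0\end{pmatrix}.$$
Then $1\le\|G\|\le2$ and $\kappa_G=K+1$. The mean $\bar G=\mathbb EG$ is the diagonal part of $G$, and its entries are at most $2/(K\sqrt q)$. Products of distinct pairs of signs are orthonormal. Hence, for every fixed $Z$ with $\|Z\|=1$,
$$\|\bar G\|^2\le8/K,\qquad \mathbb E\langle G-\bar G,Z\rangle^2\le2/K^2.\tag{3}$$

Answer all requests as if every gradient were $G$. The polar factor and the singular values of a multiple of $G$ do not depend on the signs, so the run does not depend on them either. Let $X_1,\dots,X_n$ be the distinct points among the queries and the output. Then $n\le cK\kappa+1$.

*Step 2: choosing the signs.* Write $d_{kl}=\|X_k-X_l\|$ and $h_k=\langle G,X_k\rangle$. Call $k$ *crowded* if more than $K$ other points lie within distance $2$ of $X_k$. Put $b_k=0$ for crowded $k$. For the other $k$, put
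$$b_k=\max_{l:\,0<d_{kl}\le2}\frac{(h_k-h_l)^2}{4d_{kl}^2},$$
where an empty maximum is zero. Split $G=\bar G+(G-\bar G)$ and bound the maximum of the random parts by their sum. By (3),
$$\mathbb Eb_k\le\tfrac12\big(8/K+K\cdot2/K^2\big)=5/K.$$
Fix signs for which $\sum_kb_k\le5n/K$.

*Step 3: choosing function values.* Take a maximal family of crowded indices whose heights $h_k$ are pairwise more than $8$ apart. Since $\|G\|\le2$, the balls of radius $2$ about these points are disjoint. The family therefore has at most $n/K$ members.

Let $J$ be the union of the intervals of radius $12$ about their heights. Then $|J|\le24n/K$, and $J\supseteq[h_k-4,h_k+4]$ for every crowded $k$. Put $\vartheta(h)=|J\cap(-\infty,h]|$. We claim that
$$h_k-h_l-d_{kl}^2\le\vartheta(h_k)-\vartheta(h_l)+b_k.\tag{4}$$
The map $h\mapsto h-\vartheta(h)$ is $1$-Lipschitz, and it is constant on each interval contained in $J$. There are three cases.

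- If $d_{kl}>2$, then (4) follows from $|h_k-h_l|\le2d_{kl}\le d_{kl}^2$.
- If $d_{kl}\le2$ and $k$ is crowded, then both heights lie in one interval contained in $J$.
- Otherwise, $|h_k-h_l|-d_{kl}^2\le b_k$ by the AM–GM inequality.

Call the left side of (4) the *gain* of the edge $k\to l$. By (4), a simple path has total gain at most $29n/K$. Cycles have nonpositive gain. Let $-p_k$ be the largest gain of a walk ending at $k$, allowing the empty walk. Then $-A_0\le p_k\le0$, where $A_0=29c\kappa+16$. Appending one edge to a walk, in either direction, shows that
$$|p_l-p_k-\langle G,X_l-X_k\rangle|\le d_{kl}^2.\tag{5}$$

*Step 4: interpolation.* Prescribe the value $p_k$ and the gradient $G$ at $X_k$. Prescribe value and gradient zero at all points whose distance from every $X_k$ is at least $2\sqrt{A_0}$.

These data satisfy Theorem A.1 with $\Lambda=4$. For two points $X_k,X_l$, the condition is (5). For $X_k$ and a far point at distance $d$, it follows from $A_0+d+1/4\le d^2$. For two far points it is trivial. The resulting extension $p$ satisfies $|p|\le A_0+4\sqrt{A_0}+8A_0\le13A_0$ by Taylor's inequality.

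For small $c$ and large $\kappa_0$ we have $n+2\le r\kappa\le mr$. Hence there is a unit matrix $E$ orthogonal to $G$ and to all $X_k$. Apply Lemma 4.1 with $W=E+G/\|G\|^2$ and $w=\sqrt2$. The condition number is at most $C(c\kappa+1)$, which is at most $\kappa$ for suitable $c$ and $\kappa_0$. By (b), the gradient at every $X_k$ is $G$, so the answers in Step 1 were correct. By (a), the output has the stated gap. ∎

### 4.2 Proofs for Section 3.3

Call an epoch *active* if $\|\nabla f(X_0)\|\ge g$. Set $\gamma=g/2$ in an active epoch and $\gamma=0$ otherwise. Write $H(X)$ for the symmetric polar factor of $\nabla f(X)$, and put $U_i=U(X_i)$ and $H_i=H(X_i)$.

**Lemma 4.2 (Damping).** *In every epoch, $\sum_{i<s}\|D_iP_i\|^2\le4r$. Moreover, $\operatorname{tr}(H(Z)P_i)\ge\gamma$ for all $i<s$ and all $Z=X_i-u\tau U_iP_i$ with $u\in[0,1]$.*

**Proof.** Since $0\preceq D_i^\top D_i/4\preceq I$, we have $\|R_i\|_{\mathrm S}\le1$ and
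$$\|R_i\|^2-\|R_{i+1}\|^2\ge\tfrac14\|D_iR_i\|^2\ge\tfrac14\|D_iP_i\|^2.$$
Summing proves the first claim.

Put $\rho=L\tau\sqrt r=g/(64s)$. The gradient changes by at most $\rho$ between $X_i$ and any such $Z$, and by at most $2\rho$ between $X_i$ and $X_{i+1}$. The identity
$$D_iH_i=U(Y_i)\big(H_i-H(Y_i)\big)+\nabla f(Y_i)-\nabla f(X_i)$$
and Theorem A.2 give $\|D_iH_i\|\le(1+\sqrt2)\rho$. Next,
$$(I-R_{i+1}^\top)H_{i+1}=(I-R_i^\top)H_i+\tfrac14R_i^\top D_i^\top D_iH_i+(I-R_{i+1}^\top)(H_{i+1}-H_i).$$
The last two terms have total norm at most $\frac12(1+\sqrt2)\rho+4\sqrt2\rho\le7\rho$. By induction, $\|(I-R_i^\top)H_i\|\le7i\rho$.

For $H'=H(Z)$, it follows that $\|(I-R_i^\top)H'\|\le7s\rho$, and hence $\|H'-R_i^\top H'R_i\|\le14s\rho$. Also $\|H'\|\ge\|\nabla f(X_0)\|-2s\rho$. The matrix $R_i^\top H'R_i$ is positive semidefinite, so
$$\operatorname{tr}(H'P_i)\ge\|R_i^\top H'R_i\|\ge\max\{0,\ \|\nabla f(X_0)\|-16s\rho\}\ge\gamma.\qquad∎$$

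**Lemma 4.3 (Descent in one epoch).** *Let $\lambda=g^2/(256L\sqrt r)$. Then*
$$f(X_s)-f(X_0)\le-\lambda\,\mathbf 1_{\rm active}+\frac\lambda8+\sum_{i<s}\zeta_i,$$
*where the $\zeta_i$ are martingale differences with $\zeta_i^2\le2\lambda^2\sqrt r/s^2$.*

**Proof.** Fix $i$, condition on the past, and write $t=t_i$. Put
$$q(u)=\langle\nabla f(X_i-u\tau U_iP_i),U_iP_i\rangle,\qquad h=\langle\nabla f(Y_i),U(Y_i)P_i\rangle=\operatorname{tr}(H(Y_i)P_i).$$
Integrate from $X_i$ to $Y_i$, and use smoothness from $Y_i$ to $X_{i+1}$. This gives
$$f(X_{i+1})-f(X_i)\le-\tau\Big[\int_0^tq(u)\,du+(1-t)(h-q(t))\Big]+\frac{L\tau^2}2\|D_iP_i\|^2.\tag{6}$$

Let $\tilde q=q-q(0)$ and $\xi(t)=\int_0^t\tilde q(u)\,du-(1-t)\tilde q(t)$. Smoothness gives $|\tilde q|\le L\tau r$, so $|\xi|\le L\tau r$. By Fubini's theorem, $\mathbb E\xi(t)=0$. This cancellation is the purpose of the random evaluation point.

Lemma 4.2 gives $q(0)=\operatorname{tr}(H_iP_i)\ge\gamma$ and $h\ge\gamma$. Theorem A.2 gives $h\ge q(0)-2L\tau r$. Set $z=\min\{q(0)-\gamma,\,2L\tau r\}$, which is nonnegative and does not depend on $t$. Then $q(0)\ge\gamma+z$ and $h-q(0)\ge-z$. The bracket in (6) equals
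$$tq(0)+(1-t)(h-q(0))+\xi(t)\ \ge\ \frac\gamma2+\Big(t-\frac12\Big)(\gamma+2z)+\xi(t).$$

Define $\zeta_i=-\tau[(t-\frac12)(\gamma+2z)+\xi(t)]$. It has conditional mean zero. Since $\tau g/4=\lambda/s$ and $L\tau^2r=\lambda\sqrt r/(16s^2)$,
$$|\zeta_i|\le\frac{\tau g}4+3L\tau^2r\le\frac{19}{16}\cdot\frac{\lambda r^{1/4}}s.$$
Now sum (6) over $i$. The terms $\gamma/2$ contribute $-\lambda\mathbf 1_{\rm active}$. By Lemma 4.2, the quadratic terms contribute at most $2L\tau^2r\le\lambda/8$. ∎

**Proof of Theorem 3.3.** (i) Here $\lambda=\Delta/(512\sqrt r\,\kappa)$, and there are $J=\lceil\Delta/\lambda\rceil\le2\Delta/\lambda$ epochs. By Theorem A.3, all partial sums of the $\zeta_i$ over the run lie in $[-\Delta/16,\Delta/16]$, except with probability
$$2\exp\Big(-\frac{(\Delta/16)^2}{4J\lambda^2\sqrt r/s}\Big)\le2e^{-s\kappa/4}.$$
Suppose that they do. If all epochs are active, the final gap is at most $\Delta-7J\lambda/8+\Delta/16<\Delta/2$. Otherwise, consider the last inactive epoch. By the PŁ inequality it starts with gap less than $g^2/(2\mu)=\Delta/4$. The final gap is then at most $\Delta/4+\lambda/8+\Delta/8\le\Delta/2$.

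(ii) There are $J\ge8\Delta/\lambda$ epochs. Summing Lemma 4.3 and taking expectations shows that the expected number of active epochs is at most $\Delta/\lambda+J/8\le J/4$. ∎

### 4.3 Proofs for Section 3.4

Fix an integer $h\ge1$, and let $B$ be a large integer. In this subsection constants may depend on $h$. We write $\mathrm{poly}$ for a quantity bounded by $C_hB^{C_0}$, where the exponent $C_0$ is absolute.

We first build a long chain in which only a few variables matter at any one point.

**Lemma 4.4 (Nested chain).** *For $1\le l\le h$ there is a smooth function $\Psi_l$ of $B+\dots+B^l$ linearly ordered variables. Each variable has a label $(k,j)$, with depth $k\in\{1,\dots,l\}$ and position $j\in\{1,\dots,B\}$, and the following hold.*

*(a) $\Psi_l=O(1)$. Every partial derivative of order at most three that involves a variable of depth $k$ is $O(B^{1-k})$.*

*(b) At any point, at most one variable with a given label occurs in a nonzero partial derivative.*

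*(c) If all variables from the $t$-th onward lie in $[-1,1]$, then $\Psi_l$ is unchanged when those after the $t$-th are set to zero.*

*(d) If the last variable lies in $[-5,5]$, then some variable $x_u$, of some depth $k$, satisfies $|x_u|\le5$ and $\partial_u\Psi_l\ge cB^{-k}$.*

**Proof.** Let $\psi$ be smooth, odd and nondecreasing, zero on $[-1,1]$, constant on $[6,\infty)$, and such that $\psi'\ge1$ on $[2,5]$. For $i=1,2,3$, let $b_i:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-i,i]$, and zero outside $(-i-1,i+1)$. For $x\in\mathbb R^B$ put
$$g_j(x)=b_2(x_j)\prod_{i<j}(1-b_3(x_i)).$$
The function $g_j$ and all its derivatives vanish outside the open set
$$O_j=\{x:\ |x_j|<3,\ \ |x_i|>3\text{ for all }i<j\}.$$
These sets are disjoint. The partial derivatives of $g_j$ of order at most three are bounded by absolute constants.

Set $\Psi_0\equiv2$. Given $\Psi_{l-1}$, take copies $q_1,\dots,q_B$ of it on disjoint sets of variables, and increase their depths by one. Take new variables $x_1,\dots,x_B$ with labels $(1,j)$. Order the variables as follows: those of $q_1$, then $x_1$, those of $q_2$, then $x_2$, and so on. For a small absolute constant $\eta>0$, define
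$$\Psi_l=\psi(x_B)+\frac\eta B\sum_{j=1}^B\Big[\psi(x_j)+\eta\,g_j(x)\big(q_j+\eta(1-b_1(q_j))\,x_j\big)\Big].$$
By induction, $|\Psi_l-\psi(x_B)|\le1$ when $\eta$ is small. Since $\psi(5)\ge3$,
$$|x_B|\le1\ \Rightarrow\ |\Psi_l|\le1,\qquad |\Psi_l|<2\ \Rightarrow\ |x_B|<5.\tag{7}$$

View the formula for $\Psi_l$ as a function of $(x,q)$. Its partial derivatives of order at most three are $O(1)$. Those involving $q_j$ are $O(1/B)$, and every derivative involving $q_j$ vanishes unless $x\in O_j$. The chain rule and induction give (a) and (b).

For (c), suppose that the $t$-th variable is $x_j$ or belongs to $q_j$. Then $x_j,\dots,x_B\in[-1,1]$. Consequently $\psi(x_i)=0$ for $i\ge j$, $g_i=0$ for $i>j$, and $b_2(x_j)=1$. This settles the case of $x_j$. In the other case, (7) gives $|q_j|\le1$, so the term containing $x_j$ vanishes. We then apply the induction hypothesis to $q_j$.

For (d), let $j$ be the first index with $|x_j|\le5$. If $|x_j|\ge2$, then $\partial\Psi_l/\partial x_j\ge(\eta/B)(1-C\eta)$ with $C$ absolute. If $|x_j|<2$, then near $x$ we have $g_j=1$ and $g_i=0$ for $i\ne j$. There are two subcases.

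- If $|q_j|\ge2$, then $\partial\Psi_l/\partial x_j\ge\eta^3/B$.
- If $|q_j|<2$, then $l\ge2$ and $\partial\Psi_l/\partial q_j\ge\eta^2/(2B)$. By (7), the induction hypothesis applies to $q_j$. ∎

**Proof of Theorem 3.4.**

*Step 1: a random chain in low dimension.* Let $T\in[B^h,hB^h]$ be the number of variables of $\Psi_h$. Put $M=2B+1$ and $d=hBM$. Split $y\in\mathbb R^d$ into blocks $y^{k,j}\in\mathbb R^M$, one for each label.

Let $\mathfrak m$ be the median function on $\mathbb R^M$, convolved with a product of $M$ copies of a fixed smooth density supported in $[-0.01,0.01]$. Then $|\mathfrak m-\operatorname{med}|\le0.01$. Its partial derivatives of orders one to three are $O(1)$, as is seen by placing one derivative on the median and the others on the density. The derivative $\partial_i\mathfrak m(z)$ is the probability that coordinate $i$ is the median of the perturbed vector. These derivatives therefore sum to one, and $\partial_i\mathfrak m(z)=0$ unless $|z_i-\operatorname{med}z|\le0.02$.

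For each variable $u\in\{1,\dots,T\}$, with label $(k,j)$, draw an independent uniform phase $\theta_u\in[0,2\pi)^M$. With the cosine taken entrywise, set
$$x_u(y)=10\,\mathfrak m\big(\cos(B^{k-h}y^{k,j}+\theta_u)\big),\qquad F(y)=B^h\Psi_h(x(y)).$$
Then $F=O(B^h)$. The partial derivatives of $x_u$ of orders one to three are $O(B^{k-h})$. By Lemma 4.4(a,b), those of $F$ are $O(B)$.

Let $F^{(t)}$ be obtained from $F$ by replacing $x_u$ with $0$ for all $u>t$. It depends only on $\theta_1,\dots,\theta_t$. Call $u$ *quiet at $y$* if the median of its cosine vector has absolute value at most $0.05$. We record three facts.

**(F1)** For fixed $u$ and $y$, the probability that $u$ is not quiet at $y$ is at most $2e^{-cB}$. Indeed, the $M$ cosines are independent and symmetric, and each exceeds $0.05$ with a fixed probability less than $1/2$. Theorem A.3 applies.

**(F2)** If all $u\ge t$ are quiet at $y$, then $F=F^{(t)}$ within sup-distance $0.02$ of $y$. Indeed, these variables satisfy $|x_u|\le0.8$ there, so Lemma 4.4(c) applies.

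**(F3)** If the last variable is quiet at $y$, then some first partial derivative of $F$ at $y$ has absolute value at least $2\alpha$, where $\alpha=c/B$. To see this, take $u$ from Lemma 4.4(d) and a coordinate $i$ with $\partial_i\mathfrak m\ge1/M$. Since $|x_u|\le5$, the corresponding cosine has absolute value at most $0.53$, so the sine has absolute value at least $0.8$. By Lemma 4.4(b), no other variable contributes to this derivative of $F$. Its absolute value is thus at least $B^h\cdot cB^{-k}\cdot8B^{k-h}/M$.

*Step 2: hiding the chain in thin walls.* For each *color* $\sigma\in\{0,\dots,d\}$, take the grid of open cubes of side $0.02$ in $\mathbb R^d$, shifted by $0.02\,\sigma/(d+1)$ in every coordinate. Call these cubes *cells*.

Each coordinate of $y$ is at distance less than $0.01/(d+1)$ from the grid of at most one color. Hence $y$ lies at least that deep inside some cell. Normalizing product bump functions therefore gives a smooth partition of unity $(\omega_{\mathcal C})$. Each $\omega_{\mathcal C}$ is compactly supported in its cell $\mathcal C$, and its partial derivatives of order at most two are $\mathrm{poly}$.

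Let $Q=\lceil r^{1/4}\rceil$. Divide $[0,1)$ into $d+1$ equal intervals, one for each color, and divide each of these into $Q$ equal *slots*. Independently for each cell $\mathcal C$, choose a uniform slot of its color. Let $\rho_{\mathcal C}\ge0$ be a fixed smooth bump of integral one, rescaled into the interior of that slot and extended with period one. Put
$$S_{\mathcal C}(t)=\int_0^t\rho_{\mathcal C}(u)\,du-t.$$
Then $|S_{\mathcal C}|\le1$. If $t\bmod1$ lies in the interval of a different color, then $S_{\mathcal C}(t)$ does not depend on the chosen slot.

For $a\in\mathbb R^{2d}$ put $y_i=a_i-a_{d+i}$, and regard $F$ and $\omega_{\mathcal C}$ as functions of $a$. From now on $\partial_i=\partial/\partial a_i$. For $\varsigma\in(0,1]$, define
$$\varphi=\frac1\varsigma\Big(F-\alpha\sum_{i=1}^{2d}a_i\Big),\qquad \tilde F=F+\varsigma\sum_{\mathcal C}\omega_{\mathcal C}\,S_{\mathcal C}(\varphi).$$
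Differentiation gives
$$\partial_i\tilde F=\alpha+\Gamma\,(\partial_iF-\alpha)+e_i,\tag{8}$$
where
$$\Gamma=\sum_{\mathcal C}\omega_{\mathcal C}\,\rho_{\mathcal C}(\varphi)\ge0,\qquad e_i=\varsigma\sum_{\mathcal C}(\partial_i\omega_{\mathcal C})\,S_{\mathcal C}(\varphi).$$
Since $\omega_{\mathcal C}$ depends only on $y$, we have $\sum_ie_i=0$. Choose $\varsigma$, with $1/\varsigma=\mathrm{poly}$, so that $|e_i|\le\alpha/4$. The second partial derivatives of $\tilde F$ are then at most $\mathrm{poly}\cdot Q^2$.

*Step 3: the matrix instance.* Let $\xi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Let $\upsilon$ be smooth, with $\upsilon(t)\ge\max\{t,1/2\}$ everywhere and $\upsilon(t)=t$ for $t\ge1$. Put
$$\chi_i=\frac{\xi(\partial_iF/\alpha)}{\upsilon\big(\sum_j\xi(\partial_jF/\alpha)\big)}\in[0,1].$$
The partial derivatives of $\chi_i$ of order at most two are $\mathrm{poly}$. If $\chi_i>0$, then $\partial_iF>\alpha$. Because $\partial_{d+i}F=-\partial_iF$, (F3) shows that $\sum_i\chi_i=1$ wherever the last variable is quiet.

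Assume $r\ge4d$, as Step 5 will ensure. Partition $\{1,\dots,r\}$ into $2d$ groups of sizes $n_i\ge\max\{2,r/(4d)\}$. Let $\Pi_i$ be the diagonal projection onto group $i$, and let $E_i$ be the diagonal projection onto one coordinate of that group. Put $Z_i=E_i-\Pi_i/n_i$, and define
$$a_i(X)=\frac{\sqrt r}{n_i}\langle\Pi_i,X\rangle,\qquad p(X)=\frac2{\alpha\sqrt r}\,\tilde F(a(X))+\sum_{i=1}^{2d}\chi_i(a(X))\sin\langle Z_i,X\rangle.$$
We have $\|\nabla a_i\|^2\le4d$ and $Q^2\le4\sqrt r$. Hence $\nabla p$ is $\mathrm{poly}$-Lipschitz and $|p|\le\mathrm{poly}\cdot(1+B^h/\sqrt r)$.

Call $X$ *block scalar* if it lies in the span of the $\Pi_i$. At such a point, $\langle Z_i,X\rangle=0$ for all $i$, and
$$\nabla p(X)=\sum_i\Big[\Big(\frac{2\,\partial_i\tilde F}\alpha-\chi_i\Big)\frac{\Pi_i}{n_i}+\chi_iE_i\Big].\tag{9}$$
If $\chi_i=0$, block $i$ of (9) is a multiple of the identity. If $\chi_i>0$ or $\Gamma=0$, then (8) gives $\partial_i\tilde F\ge3\alpha/4$, so the block is positive definite. In all cases the polar factor of (9) is block scalar. When $\Gamma=0$, the oracle answer for $p$ is exactly $(I,4d)$, because $\sum_ie_i=0$.

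Let $E$ be an off-diagonal matrix unit, and put $W=E+\sum_iZ_i/\|Z_i\|^2$. Then $\|W\|^2\le1+4d$, and $\langle W,\nabla p\rangle=\sum_i\chi_i$ at block scalar points. Let $f$ be given by Lemma 4.1. Its condition number is at most
$$\mathrm{poly}\cdot(1+B^h/\sqrt r).\tag{10}$$

Run the span method on the answers generated by $p$. By induction, all its queries and its output are block scalar, and hence orthogonal to $E$. Suppose that the last variable is quiet at every query. Then Lemma 4.1(b) shows that this is also the run on $f$, and Lemma 4.1(a) shows that the output has the stated gap. It remains to bound the probability of this event from below.

*Step 4: few cells reveal information.* Suppose that the method makes at most $N$ queries, where
$$N\le\frac{TQ}{32(d+1)}.\tag{11}$$
A query *visits* the cells that contain its point $y$, of which there are at most $d+1$. Its value $\varphi\bmod1$ lies in one slot. If the query visits a cell of that slot's color, it *tests* that slot in that cell. The test *succeeds* if this is the cell's chosen slot.

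Without a successful test, $\Gamma=0$ and the answer is $(I,4d)$. With one, the answer is determined by the query and by $F$ near $y$. Indeed, the slot of the tested cell is then known, and the slots of the other visited cells do not affect (8).

We may therefore generate the run as follows. Draw independent uniform numbers $N_{\mathcal C}\in\{1,\dots,Q\}$, independently of the phases and the seed. Declare the slot of $\mathcal C$ to be the $N_{\mathcal C}$-th distinct slot tested there. In both descriptions, a new slot tested after exactly $j$ distinct failures and no success is correct with probability $1/(Q-j)$. So the joint law of the phases and the run is unchanged.

Say that $\mathcal C$ *opens* at its $N_{\mathcal C}$-th visit, and order simultaneous openings by color. No test can succeed in a cell that has not opened.

Define a *simulated run* with the same seed and the same numbers $N_{\mathcal C}$. In the $t$-th cell to open, it uses $F^{(t)}$ in place of $F$. It does so both to determine which slots have been tested there, including at earlier visits, and to compute the answer after a success. If several opened cells report a success, it uses the first. If none does, it answers $(I,4d)$. It stops as soon as $T$ cells have opened.

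In the simulated run, the query that opens the $t$-th cell is a function of the seed, the numbers $N_{\mathcal C}$, and $\theta_1,\dots,\theta_{t-1}$. Moreover, every query is independent of $\theta_T$. By (F1), except with probability $2(T^2+N)e^{-cB}$, both of the following hold:

- for each $t$, all $u\ge t$ are quiet at the query that opens the $t$-th cell;
- the last variable is quiet at every query.

On this event, (F2) gives $F^{(t)}=F$ throughout the $t$-th opened cell. By induction, the simulated run then agrees with the true run until it stops.

We now bound the number of openings in the simulated run. Conditionally on the past, the $j$-th visit to an unopened cell opens it with probability $1/(Q-j+1)$. This is at most $2/Q$ for $j\le Q/2$. At most $2(d+1)N/Q$ cells receive more than $Q/2$ visits. By (11), the expected number of openings is therefore at most $4(d+1)N/Q\le T/8$. Markov's inequality shows that $T$ cells open with probability at most $1/8$.

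Thus the output has the stated gap with probability at least
$$\frac78-2(T^2+N)e^{-cB}.\tag{12}$$

*Step 5: parameters.* Take $B=\lfloor(r^{(1-\delta)/2}\kappa)^{1/h}\rfloor$. Since $\kappa\le r^{1/\delta}$, we can choose $h=h(\delta)$ so that each of the finitely many $\mathrm{poly}$ factors in this proof is at most $r^{\delta/8}$ for large $r$. In particular, $r\ge4d$.

Since $\kappa\ge r^\delta$, the quantity (10) is at most $r^{\delta/8}(1+\kappa r^{-\delta/2})\le\kappa$. The right side of (11) is at least $r^{3/4-\delta/2}\kappa/\mathrm{poly}\ge r^{3/4-\delta}\kappa$.

Finally, $B\ge r^{1/(2h)}/2$, while $T$ and $N$ are bounded by powers of $r$. So (12) is at least $3/4$ for large $r$. Averaging over the phases and slots yields one fixed $f$ on which the method fails with probability at least $3/4$. ∎

## 5 Discussion

Under the assumptions of [2], and with enough rows, the rank factor in the rate of PolarGrad cannot be removed by any deterministic use of exact polar factors and singular values. Randomization lowers its exponent from $1$ to $3/4$. In the range of Theorem 3.4, span methods cannot lower it further.

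The lower bounds concern a constant-factor reduction of the gap and, through Remark 3.1, stationarity. We have not shown that the factor $\log(1/\varepsilon)$ in the linear rates is also necessary. The instances are nonconvex, so they do not determine the complexity of strongly convex problems. The oracle excludes function values, and it excludes truncated Newton–Schulz iterations, whose outputs can reveal singular vectors. It also remains open whether a randomized method outside the span class, such as one that adds random matrices to its queries, can beat the exponent $3/4$.

## Appendix A: Supplementary Technical Background

**Theorem A.1 (Wells [18]).** *Let values $p_x$ and vectors $G_x$ be given on a closed subset of a Euclidean space. Suppose that, for all $x,y$ in this set,*
$$p_y\le p_x+\tfrac12\langle G_x+G_y,\,y-x\rangle+\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|G_x-G_y\|^2.$$
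*Then some function on the whole space with $\Lambda$-Lipschitz gradient has these values and gradients.*

**Theorem A.2 (Araki–Yamagami [19]).** *For real matrices $A,B$ of the same size,*
$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|\le\sqrt2\,\|A-B\|.$$

The rectangular case follows from the square case by padding with zeros.

**Theorem A.3 (Maximal Azuma–Hoeffding inequality [20]).** *If $\zeta_1,\dots,\zeta_n$ are martingale differences with $|\zeta_i|\le b$, then for every $x>0$,*
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}\zeta_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2nb^2}\Big).$$
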